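\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Unspent shift flows downstream:\\ Exact limits of fine-grained robust conformal inference\\ for chains of KL and R\'enyi budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
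\maketitle

\begin{abstract}
Fine-grained robust conformal inference makes a separate assumption about the shift in each conditional factor of the data distribution. We determine what such assumptions are worth when the source distribution is unknown. Consider continuous variables, with a Kullback--Leibler budget, or a R\'enyi budget of finite order above one, on each factor of a chain. We prove that a source--target pair is covered by \emph{every} valid prediction procedure if and only if its accumulated divergence is within the accumulated budget at every stopping time along the chain. Thus budget left unspent by an earlier variable passes to later variables, and never the other way. The criterion yields a randomized procedure with finite-sample coverage. For bounded responses, its expected size converges to the smallest possible value at every pair in the model. For other smooth $f$-divergences, the criterion holds up to a factor that tends to one as the likelihood ratio tends uniformly to one.

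We then compare decompositions. For two blocks of variables we find the exact effect of imposing all decompositions together. For an arbitrary list of conditional budgets, the best joint radius is the length of a shortest path. This radius is exact for every shift whose likelihood ratio is independent, under the source, of each proper subvector in the list.
\end{abstract}

\section{Introduction}

A prediction set calibrated on one population is often used on another. Conformal prediction \citep{vovk} guarantees coverage when the source law $P$ equals the target law $Q$. Weighting corrects for a known covariate shift \citep{tib19}, and raising the nominal level protects against all joint shifts in a divergence ball \citep{cauchois}. \citet{ai} observed that a single ball is a crude description of a shift. They reweight for the change in the law of the covariates $X$, and bound the change in the law of the response $Y$ given each value of $X$. Their guarantee is exact when the covariate likelihood ratio is known, and has an error term otherwise. They end by asking which decomposition of a shift is optimal, and how each decomposition should be treated.

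To compare decompositions, one has to know what each is worth. It is natural to measure this by the set of targets that the decomposition allows, but that set gives the wrong answer. A distribution-free procedure does not know $P$, so it must cover under all pairs $(P,Q)$ that satisfy the assumptions. This requirement can \emph{force} it to cover under pairs that violate them badly. The forced pairs govern the size of prediction sets, and this paper computes them. Throughout, the variables have Lebesgue densities, $Q\ll P$, and no smoothness is assumed.

\subsection{Where unspent shift goes}

Suppose an analyst assumes that $\KL(Q_X\|P_X)\le\rho_1$, and that
$K(x):=\KL(Q_{Y|x}\|P_{Y|x})\le\rho_2$ for almost every $x$. We show that the forced pairs are exactly those with
\begin{equation}\label{eq:intro}
\KL(Q_X\|P_X)+\EE_Q\big[(K(X)-\rho_2)_+\big]\le\rho_1 .
\end{equation}
Whatever the covariates do not spend becomes available to the response, at an exchange rate of one. Moreover, it can be concentrated. If $Q_X=P_X$, then a subpopulation of mass $\pi$ must be protected against a conditional shift of size $\rho_2+\rho_1/\pi$. The assumptions themselves allow only $\rho_2$, while the joint ball allows $(\rho_1+\rho_2)/\pi$. No amount of source data or unlabeled target data changes these numbers.

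With $d$ blocks of variables and budgets $\rho_1,\dots,\rho_d$, let $L_k$ be the likelihood ratio of the first $k$ blocks. Condition~\eqref{eq:intro} becomes
\begin{equation}\label{eq:introd}
\EE_Q[\log L_\tau]\le\EE_Q[\rho_1+\dots+\rho_\tau]\qquad\text{for every stopping time }\tau .
\end{equation}
That the assumptions imply~\eqref{eq:introd} follows from optional stopping. Our main result is the converse: a distribution-free method can extract nothing more from them.

\subsection{Our contributions}
Unless stated otherwise, budgets are in KL divergence or in R\'enyi divergence of finite order above one. This includes $\chi^2$ budgets.
\begin{enumerate}
\item[(1)] For a chain of any length, we characterize the forced pairs by a stopping-time inequality (Theorem~\ref{thm:main}). The same inequality decides when labeled target data can refute the assumptions.
\item[(2)] We turn the inequality into a procedure with finite-sample coverage that does not need the covariate likelihood ratio. For bounded responses, it asymptotically attains a lower bound on expected size that holds for all valid procedures at all sample sizes (Theorem~\ref{thm:size}).
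\item[(3)] For smooth $f$-divergences and bounded log-likelihood ratios, we show that the criterion holds up to explicit constants. These agree in the limit of small shifts (Theorem~\ref{thm:f}).
\item[(4)] We address the choice of decomposition. For two blocks we give the answer for every pair (Theorem~\ref{thm:two}). For any list of budgets on any conditionals, we show that a shortest path gives the best joint radius. That radius is exact for a class of shifts that we call pivotal (Theorem~\ref{thm:list}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Prediction under distributional shift.}
Separate budgets for covariate and conditional shift were proposed for policy learning by \citet{mu}. \citet{jin} bound means under pointwise conditional $f$-divergence constraints, and note that an inaccurate dual solution still gives a valid bound. Our procedure relies on that observation, and on the variational representation of divergences \citep{nguyen}. Smallest prediction sets have been characterized under a known covariate shift \citep{li} and for finitely many source distributions \citep{yangjin}. These works do not treat the interaction between budgets when the source is unknown.

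\paragraph{Hardness results.}
\citet{shah} proved that conditional independence cannot be tested, by hiding one variable in the low-order digits of another. It follows that useful finite-sample coverage is impossible under an unrestricted, unknown covariate shift \citep{qiu,yang}. This is the endpoint $\rho_1=\infty$, $\rho_2=0$ of~\eqref{eq:intro}. \citet{tib26} explain how impossibility results for prediction follow from the classical theory of testing against mixtures. Our Lemma~\ref{lem:hide} is a version of these arguments, and we claim no novelty for the principle that validity extends to indistinguishable pairs. What is new, to our knowledge, is the exact calculation of those pairs under finite budgets.

\paragraph{Information budgets.}
Stagewise constraints define the rectangular ambiguity sets of dynamic decision theory \citep{epstein}. The supermartingale behind the easy direction of Theorem~\ref{thm:main} is also used for R\'enyi privacy filters \citep{feldman}. For the converse, we split a prior into posteriors as in \citet{aumann}, choosing the posteriors so that each uses the budget exactly. \citet{ibinson} used secret sharing to show that monotonicity is the only general constraint on the KL divergences of marginals. We borrow that idea in Theorem~\ref{thm:list}. Their result concerns averaged divergences and lets both laws be chosen freely. Here the conditional bounds must hold almost surely, and the observed pair is prescribed.

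\section{Problem setup}

Let $Z=(Z_1,\dots,Z_d)$ consist of $d\ge2$ blocks $Z_k\in[0,1)^{b_k}$. The covariates are $X=Z_{1:d-1}$ and the response is $Y=Z_d$. Unbounded coordinates can be mapped monotonically into the unit interval; this affects only the measurement of set size. A \emph{pair} $(P,Q)$ consists of two laws of $Z$ with Lebesgue densities and $Q\ll P$. For $S\subseteq[d]=\{1,\dots,d\}$, write
\[
L=dQ/dP,\qquad L_S=\EE_P[L\mid Z_S],\qquad L_k=L_{[k]},\qquad L_0=1 .
\]
Let $\cF_k=\sigma(Z_{1:k})$. Stopping times refer to this filtration and take values in $[d]$.

\subsection{Budgets on conditional distributions}

Fix $\gamma\in[1,\infty)$ and define
\[
\cE_Q[W\mid\cdot\,]=
\begin{cases}
\EE_Q[W\mid\cdot\,],&\gamma=1,\\[2pt]
\frac1{\gamma-1}\log\EE_Q[e^{(\gamma-1)W}\mid\cdot\,],&\gamma>1.
\end{cases}
\]
This operation is monotone, satisfies the tower property, and commutes with adding a function of the conditioning variables. The R\'enyi divergence of order $\gamma$ is $D(Q\|P)=\cE_Q[\log L]$. For disjoint $A,B\subseteq[d]$, the divergence between the conditional laws of $Z_A$ given $Z_B$ is
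\[
K_{A|B}=\cE_Q\big[\log(L_{A\cup B}/L_B)\mid Z_B\big].
\]
Order $\gamma=1$ gives the KL divergence, and order $\gamma=2$ gives $\log(1+\chi^2)$. Given budgets $\rho\in[0,\infty)^d$, the \emph{chain model} is
\[
\cM(\rho)=\big\{(P,Q):K_{\{k\}|[k-1]}\le\rho_k\ \ Q\text{-a.s. for all }k\in[d]\big\}.
\]
We write $R_k=\rho_1+\dots+\rho_k$ and $R_0=0$.

\subsection{Forced pairs}

Fix $\alpha\in(0,1)$. A \emph{procedure} receives $n$ i.i.d.\ draws from $P$, an independent sample of $m$ draws from $Q_X$, and external randomness. It returns sets $\widehat C(x)$, jointly measurable in all inputs. It \emph{covers} under $(P,Q)$ if $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ for an independent $(X,Y)\sim Q$. It is \emph{valid} on a model $\cM$ if it covers under every pair in $\cM$.

\begin{definition}
A pair is \emph{forced} by $\cM$ if every procedure that is valid on $\cM$, for any $n$ and $m$, covers under that pair. The set of forced pairs is denoted by $\overline\cM$.
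\end{definition}

\begin{remark}[Working weights]
Let $w_0(x)$ be a fixed weight, bounded away from $0$ and $\infty$. Budgets may be stated relative to the law $P^{w_0}\propto w_0P$ in place of $P$. Rejection sampling turns a large sample from either law into a sample of prescribed size from the other, with uniformly small failure probability. On failure, a procedure can return the whole response space. Hence $(P,Q)$ is forced by the weighted model exactly when $(P^{w_0},Q)\in\overline\cM(\rho)$. For $d=2$, the budget $\rho_1$ then bounds the error of the weights, and $\rho_1=0$ is the known-weight setting of \citet{ai}.
\end{remark}

\section{Methodology}

We first identify the forced pairs, and then use the answer to build prediction sets. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Forced pairs of a chain]\label{thm:main}
Let $\gamma\in[1,\infty)$ and $\rho\in[0,\infty)^d$. For any pair $(P,Q)$, the following are equivalent.
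\begin{enumerate}
\item[(a)] The pair is forced by $\cM(\rho)$.
\item[(b)] For every stopping time $\tau$,
\begin{equation}\label{eq:stop}
\cE_Q[\log L_\tau-R_\tau]\le0 .
\end{equation}
\item[(c)] For every $N$, and every $[0,1]$-valued function $\varphi$ of $N$ labeled source observations and $N$ labeled target observations,
$\EE_{P,Q}\varphi\le\sup_{(P',Q')\in\cM(\rho)}\EE_{P',Q'}\varphi$.
\end{enumerate}
If these conditions fail, there are level-$\alpha$ tests of $\cM(\rho)$ whose power at $(P,Q)$ tends to one.
\end{theorem}

Here is the idea behind the implication from (b) to (c). Suppose the last block overspends its budget. We construct a noisy signal about that block such that, given any value of the signal, the remaining divergence equals the budget. We attach the signal to the previous block, whose divergence rises by exactly the excess. Repeating this backward along the chain produces a pair that meets every budget, provided~\eqref{eq:stop} holds. Finally, the signals are encrypted in low-order digits, where a sample of size $N$ cannot detect them.

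\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] For $d=2$, a pair is forced if and only if
$\cE_Q[\log L_X+(K_{Y|X}-\rho_2)_+]\le\rho_1$.
\item[(ii)] $\overline\cM(\rho)\subseteq\overline\cM(\rho')$ if and only if $R_k\le R'_k$ for all $k$.
\item[(iii)] Let $\gamma=1$, and let all budgets equal $\bar\rho$. Labeled data from $(P,Q)$ can refute the model with power tending to one if
\[
\bar\rho<\sup_\tau\frac{\EE_Q[\log L_\tau]}{\EE_Q[\tau]} .
\]
Otherwise no test has power above its level.
\end{enumerate}
\end{corollary}

By (ii), moving budget from a later block to an earlier one can only enlarge the set of forced pairs, even though the two models are not nested. The supremum in (iii) has the form of a Gittins index \citep{gittins}. It is the threshold at which a common radius becomes refutable, however large the true conditional divergences are.

\subsection{Prediction sets of optimal size}

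Define convex functions on $[0,\infty)$ by
\[
\psi_k(l)=l\log l-R_kl\quad(\gamma=1),\qquad
\psi_k(l)=\frac{e^{-(\gamma-1)R_k}l^\gamma-l}{\gamma-1}\quad(\gamma>1).
\]
Since $\EE_PL_\tau=1$, inequality~\eqref{eq:stop} is equivalent to $\EE_P\psi_\tau(L_\tau)\le0$. The conjugates $\psi_k^*(v)=\sup_{l\ge0}\{vl-\psi_k(l)\}$ are finite, convex and continuous on $\mathbb R$. For $\gamma=1$ they are $\psi^*_k(v)=e^{v+R_k-1}$.

A \emph{multiplier} is a family of bounded $\cF_k$-measurable functions $\mu_k\ge0$ and $v_k$, $k\in[d]$, such that $\sum_k\mu_k$ is constant. It defines
\begin{equation}\label{eq:ah}
a=\sum_k\mu_kv_k,\qquad h=\sum_k\mu_k\psi_k^*(v_k).
\end{equation}
A \emph{certificate} is a multiplier together with a bounded function $\eta(x)$ such that $a+\eta\ge0$. Its score is $\ell=\min(1,a+\eta)$. By Lemma~\ref{lem:dual}, every forced pair satisfies
\begin{equation}\label{eq:cert}
\EE_Q\ell\le H:=\EE_Ph+\EE_{Q_X}\eta .
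\end{equation}
The weights $\mu_k$ describe a randomized stopping rule. For $\gamma=1$, the $v_k$ play the role of log-likelihood ratios. The function $\eta$ lets the target covariates show how much budget has been spent. The bound $H$ involves only observable distributions, and it holds however poorly these functions are chosen.

\begin{algo}[Certificate calibration]\label{alg}
Let $N=\lfloor\min(n,m)/2\rfloor\ge1$.
\begin{enumerate}
\item Form two disjoint folds, each with $N$ source observations and $N$ target covariates.
\item Use the first fold to choose a certificate.
\item On the second fold, estimate $H$ by the sum $\widehat H$ of the two sample means. Set
\[
\sigma^2=\frac{\|h\|_\infty^2+\|\eta\|_\infty^2}{N},\qquad
\widehat\theta=\frac{\alpha}{\max(\alpha,\widehat H)}\cdot\frac1{1+\sigma^2/\alpha^2}.
\]
\item Draw $\zeta$ uniformly on $[0,1]$, and return $\widehat C(x)=\{y:\widehat\theta\,\ell(x,y)\le\zeta\}$.
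\end{enumerate}
\end{algo}

For $\ell$ with values in $[0,1]$, put $\size(\ell)=\int(1-\ell(x,y))\,Q_X(dx)\,dy$. This is the expected Lebesgue measure of a set that excludes $y$ with probability $\ell(x,y)$. Define
\begin{align*}
\opt(Q)&=\inf\{\size(\ell):\EE_Q\ell\le\alpha\},\\
\OPT(P,Q_X)&=\sup\{\opt(Q'):Q'_X=Q_X,\ (P,Q')\text{ is a pair satisfying~\eqref{eq:stop} for all }\tau\}.
\end{align*}
Thus $\opt(Q)$ is the size available to an oracle that knows $Q$.

One way to carry out Step~2 is the following \emph{sieve rule}. Enumerate the certificates whose components are rational-valued step functions on dyadic grids, starting with the zero certificate. Let $J_N$ be the largest $J$ with
$\sum_{j\le J}(1+\|h_j\|_\infty+\|\eta_j\|_\infty)^2\le\sqrt N$.
Estimate $H_j$ and $\size(\ell_j)$ by sample means on the first fold. Among the $j\le J_N$ whose estimated $H_j$ is at most $\alpha$, choose the one with smallest estimated size.

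\begin{theorem}[Validity and optimality]\label{thm:size}
Let $(P,Q)\in\overline\cM(\rho)$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} covers under $(P,Q)$, for every $N$ and every rule in Step~2.
\item[(ii)] Every procedure valid on $\cM(\rho)$ satisfies $\EE|\widehat C(X)|\ge\OPT(P,Q_X)$, for all $n$ and $m$.
\item[(iii)] With the sieve rule, Algorithm~\ref{alg} satisfies $\EE|\widehat C(X)|\to\OPT(P,Q_X)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The next example shows that neither the model nor the joint ball approximates this optimum within any constant factor.

\begin{example}
Let $d=2$, $\gamma=1$, $\rho_1,\rho_2>0$ and $Q_X=P_X$, and let $P_X(B)=\pi\in(0,1)$. Under $P$, the scalar response is uniform on $[0,\epsilon)$, except that for $X\in B$ it is uniform on $[\epsilon,1)$ with probability $\beta$. Consider the targets allowed by the model, by~\eqref{eq:intro}, and by the joint ball of radius $\rho_1+\rho_2$. In these three classes, $\EE_Q[K(X)\mid X\in B]$ is at most
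\[
r=\rho_2,\qquad r=\rho_2+\rho_1/\pi,\qquad r=(\rho_1+\rho_2)/\pi,
\]
respectively. Assume all three values are below $\log(1/\beta)$. Let $\bar g(r)$ be the largest Bernoulli parameter within KL divergence $r$ of $\beta$.

By data processing and convexity, $Q(Y\ge\epsilon)\le\pi\bar g(r)$ throughout the class. Equality holds when $\beta$ is replaced by $\bar g(r)$. The largest value of $\opt(Q)$ in the class is therefore
\[
(\pi-\alpha/\bar g(r))_++O(\epsilon).
\]
Set $\alpha=\pi\bar g(r)$ for the first or second value of $r$, and let $\epsilon\to0$. The size for that class tends to zero, while the size for the next class stays bounded away from zero.
\end{example}

\subsection{Choice of the divergence}

General $f$-divergences have no chain rule. Nevertheless, the same criterion governs small shifts. Let $\cM_f(\rho)$ be the chain model with $D_f(Q\|P)=\EE_Pf(L)$ in place of $D$.

\begin{theorem}[Smooth $f$-divergences]\label{thm:f}
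Let $f$ be closed and convex, finite on $(0,\infty)$, with $f(1)=0$. Let $\delta>0$. Suppose that on $[e^{-2\delta},e^{2\delta}]$ the function $f$ is $C^2$ and $0<c_-\le sf''(s)\le c_+$. Let $(P,Q)$ be a pair with $|\log L|\le\delta$.
\begin{enumerate}
\item[(i)] If $c_+\EE_Q\log L_\tau\le\EE_QR_\tau$ for all $\tau$, then the pair is forced by $\cM_f(\rho)$.
\item[(ii)] If the pair is forced by $\cM_f(\rho)$, then $c_-\EE_Q\log L_\tau\le\EE_QR_\tau$ for all $\tau$.
\end{enumerate}
\end{theorem}

Both constants can be taken to converge to $f''(1)$ as $\delta\to0$. The bound on $\log L$ is imposed only on the pair being examined. The model itself may contain unbounded likelihood ratios.

\section{Application: choosing the decomposition}

An analyst may have beliefs about several factorizations at once. With two blocks there are five possible budgets: two for the covariate-shift factorization, two for the label-shift factorization, and one for the joint law.

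\begin{theorem}[All decompositions of two blocks]\label{thm:two}
Let $d=2$. Consider the model with finite budgets $\rho_X,\rho_{Y|X},\rho_Y,\rho_{X|Y},\rho_{XY}$ on the corresponding marginal, conditional and joint divergences. A pair is forced if and only if
\begin{gather*}
\cE_Q[\log L_X+(K_{Y|X}-\rho_{Y|X})_+]\le\rho_X,\qquad
\cE_Q[\log L_Y+(K_{X|Y}-\rho_{X|Y})_+]\le\rho_Y,\\
D(Q\|P)\le\rho_{XY}.
\end{gather*}
\end{theorem}

For general $d$, consider any finite \emph{list} of statements
\[
K_{A_j|B_j}\le\rho_j\quad Q\text{-a.s.},
\]
where $A_j\ne\emptyset$ and $B_j$ are disjoint and $\rho_j\in[0,\infty)$. Put $S_j=A_j\cup B_j$. A \emph{decomposition} is a sequence $j_1,\dots,j_t$ with $B_{j_1}=\emptyset$ and $B_{j_{i+1}}\subseteq S_{j_i}$. It \emph{reaches} every subset of $S_{j_t}$, and its cost is $\sum_i\rho_{j_i}$.

Let $\Delta(S)$ be the least cost of reaching $S$, with $\Delta(\emptyset)=0$ and $\Delta(S)=\infty$ if $S$ cannot be reached. Put $\rho^\star=\Delta([d])$. This is a shortest-path length in a graph with one vertex per statement, so it can be computed in polynomial time.

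Call a statistic \emph{pivotal} under $P$ if it is independent of $Z_T$ for each set $T\ne[d]$ among the $B_j$ and $S_j$. For example, suppose the list consists of arbitrary statements about the covariates and one about $Y\mid X$. Then the residual in a homoscedastic regression is pivotal. For scalar $Y$, so is the conditional rank $F_{Y|X}(Y\mid X)$ under any $P$. For every list, the sum of all coordinates modulo one is pivotal under the uniform law. Following \citet{cauchois}, let
\[
g_r(\beta)=\min\{z\in[0,1]:D(\mathrm{Bern}(z)\|\mathrm{Bern}(\beta))\le r\}.
\]

\begin{theorem}[The cheapest decomposition]\label{thm:list}
Consider the model defined by any finite list.
\begin{enumerate}
\item[(i)] Every forced pair satisfies $D(Q\|P)\le\rho^\star$.
\item[(ii)] If $L$ is pivotal under $P$ and $D(Q\|P)\le\rho^\star$, then $(P,Q)$ is forced.
\item[(iii)] Fix a score that is pivotal and continuously distributed under some law with a density. Split conformal prediction with this score, at nominal level $\beta\in(0,1)$, is valid for every calibration size if and only if $g_{\rho^\star}(\beta)\ge1-\alpha$.
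\end{enumerate}
\end{theorem}

For pivotal shifts, therefore, the statements outside one cheapest decomposition add nothing. Requiring the bounds to hold almost surely also gives no improvement over the joint radius.

\begin{remark}\label{rem:three}
For non-pivotal shifts, Theorem~\ref{thm:main} shows that more than the total cost matters. With three blocks, two chains together can even exclude a pair that each chain forces separately. An example is given in Appendix~\ref{app:list}. Thus Theorem~\ref{thm:two} does not extend to $d\ge3$ by intersecting the conditions for the individual chains.
\end{remark}

\section{Discussion}

For a chain of KL or R\'enyi budgets, the assumptions can be replaced by the inequalities~\eqref{eq:stop} without changing the class of valid procedures. A tight bound on $Y\mid X$ is therefore fully useful only if the covariate budget is small, or if the target covariates show that it has been spent.

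The results have several limits. The lower bounds use continuous blocks and the absence of smoothness assumptions; discrete covariates or smooth models may permit smaller sets. Theorem~\ref{thm:size} concerns marginal coverage and randomized sets. It gives no rate, and the sieve rule is not designed to be computationally efficient. Total variation budgets are not covered. Finally, we do not have a closed form for general $f$ at large shifts, or for arbitrary lists at non-pivotal pairs when $d\ge3$.

\appendix
\section{Auxiliary lemmas}

A \emph{level-$r$ cell} is a product of half-open dyadic intervals of length $2^{-r}$. A \emph{level-$r$ function} is constant on these cells, and a \emph{level-$r$ histogram} is a law with such a density. Let $P^r$ be the histogram with the same cell probabilities as $P$. By martingale convergence, $P^r\to P$ in total variation. We say that a pair \emph{satisfies}~\eqref{eq:stop} if the inequality holds for all $\tau$.

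\begin{lemma}[Dual form]\label{lem:dual}
The following hold for any $d\ge1$.
\begin{enumerate}
\item[(i)] Every pair in $\cM(\rho)$ satisfies~\eqref{eq:stop}.
\item[(ii)] Two laws satisfy $\EE_Qa\le\EE_Ph$ for every multiplier if and only if $Q\ll P$ and~\eqref{eq:stop} holds.
\item[(iii)] For level-$r$ histograms, level-$r$ multipliers suffice in (ii). In particular, if $(P,Q)$ satisfies~\eqref{eq:stop}, so does $(P^r,Q^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $K=K_{\{k\}|[k-1]}$. On $\{L_{k-1}>0\}$ we have, for $\gamma=1$ and $\gamma>1$ respectively,
\[
\EE_P[L_k\log L_k\mid\cF_{k-1}]=L_{k-1}(\log L_{k-1}+K),\qquad
\EE_P[L_k^\gamma\mid\cF_{k-1}]=L_{k-1}^\gamma e^{(\gamma-1)K}.
\]
On $\{L_{k-1}=0\}$ we have $L_k=0$ almost surely. Hence $\psi_k(L_k)$ is a $P$-supermartingale, bounded below, that starts at $\psi_0(1)=0$. Apply optional stopping.

(ii) Assume~\eqref{eq:stop}. Let $\lambda=\sum_k\mu_k$. For $s\in[0,\lambda)$, the index $\tau_s=\min\{k:\mu_1+\dots+\mu_k>s\}$ is a stopping time, and $\int_0^\lambda\ind\{\tau_s=k\}\,ds=\mu_k$. Therefore
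\[
\EE_Qa-\EE_Ph=\EE_P\sum_k\mu_k\{v_kL_k-\psi_k^*(v_k)\}
\le\int_0^\lambda\EE_P\psi_{\tau_s}(L_{\tau_s})\,ds\le0 .
\]
For the converse, first suppose $P(B)=0<Q(B)$. Take $\mu_d=1$, all other $\mu_k=0$, and $v_d=t\ind_B$. Then $\EE_Qa>\EE_Ph$ for large $t$.

Next suppose $Q\ll P$ and $\EE_P\psi_\tau(L_\tau)>0$. Take $\mu_k=\ind\{\tau=k\}$ and $v_k=\psi_k'(L_k^{(t)})$, where $L^{(t)}_k$ is $L_k$ clipped to $[1/t,t]$. Then $v_kL_k-\psi_k^*(v_k)$ is the tangent to $\psi_k$ at $L^{(t)}_k$, evaluated at $L_k$. It is integrable and increases to $\psi_k(L_k)$ as $t\uparrow\infty$. By monotone convergence, $\EE_Qa>\EE_Ph$ for large $t$.

(iii) For histograms, the set $B$ above can be taken to be a cell, and the functions $v_k$ are of level $r$. Replace each $\mu_k$ by its Lebesgue averages over cells. Because cells are products, this preserves $\cF_k$-measurability. It also preserves $\sum_k\mu_k$ and both expectations. The last assertion follows because level-$r$ functions have the same means under $(P,Q)$ and $(P^r,Q^r)$.
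\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $\ell$ take values in $[0,1]$, and let $h$ and $\eta$ be bounded. Steps 3 and 4 of Algorithm~\ref{alg} cover under every pair that satisfies~\eqref{eq:cert}.
\end{lemma}

\begin{proof}
The miscoverage probability is $\EE\widehat\theta\cdot\EE_Q\ell\le H\,\EE\widehat\theta$. The function $\phi(t)=\alpha/\max(\alpha,t)$ is $(1/\alpha)$-Lipschitz, and $t\phi(t)\le\alpha$. Since $\widehat H$ has mean $H$ and variance at most $\sigma^2$,
\[
H\,\EE\phi(\widehat H)=\EE[\widehat H\phi(\widehat H)]-\EE[(\widehat H-H)(\phi(\widehat H)-\phi(H))]\le\alpha+\sigma^2/\alpha .
\]
Divide by $1+\sigma^2/\alpha^2$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\cM$ be any model. Suppose bounded functions $a,h$ satisfy $\EE_{Q'}a\le\EE_{P'}h$ for all $(P',Q')\in\cM$, while $\EE_Qa>\EE_Ph$. Then $(P,Q)$ is not forced, and there are level-$\alpha$ tests of $\cM$ whose power at $(P,Q)$ tends to one.
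\end{lemma}

\begin{proof}
Multiply $a$ and $h$ by a small positive constant so that $|a-\EE_Ph|\le\min(\alpha,1-\alpha)$. Let $\eta$ be the constant $\alpha-\EE_Ph$, and let $\ell=a+\eta\in[0,1]$. By Lemma~\ref{lem:cal}, the resulting procedure is valid on $\cM$. Under $(P,Q)$ we have $H=\alpha$, so $\widehat\theta\to1$ in probability. The miscoverage therefore tends to $\EE_Q\ell>\alpha$.

For the test, reject when the target sample mean of $a$ exceeds the source sample mean of $h$ by more than $\{(\|a\|_\infty^2+\|h\|_\infty^2)/(N\alpha)\}^{1/2}$. Chebyshev's inequality gives both the level and the power.
\end{proof}

\begin{lemma}[Exact splitting]\label{lem:split}
Let $G$ take finitely many values, with laws $q\ll p$, and let $r\ge0$. There is a finite-valued $U$, drawn from $G$ by the same kernel under both laws, such that
\[
D(q_{G|u}\|p_{G|u})=\min\{r,D(q\|p)\}\ \text{ whenever }q_U(u)>0,
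\qquad D(q_U\|p_U)=(D(q\|p)-r)_+ .
\]
\end{lemma}

\begin{proof}
If $D(q\|p)\le r$, take $U$ constant. Otherwise restrict to the support of $p$ and put $l=q/p$. For a law $\nu$ with $\EE_\nu l>0$, let $\Phi(\nu)=D(l\nu/\EE_\nu l\,\|\,\nu)$.

If $l(u)>0$, then $\Phi$ is continuous on the segment from $p$ to the point mass $\delta_u$, and $\Phi(p)>r\ge0=\Phi(\delta_u)$. Choose $t_u\in(0,1]$ such that $\nu_u=(1-t_u)p+t_u\delta_u$ has $\Phi(\nu_u)=r$. If $l(u)=0$, put $t_u=1$ and $\nu_u=\delta_u$.

Let $\omega$ be the probability vector proportional to $p(u)/t_u$. Then $\sum_u\omega_u(\nu_u-p)$ is a multiple of $\sum_up(u)(\delta_u-p)=0$. Hence $\omega_u\nu_u(g)/p(g)$ is a kernel from $g$ to $u$, and under this kernel $p_{G|u}=\nu_u$.

If $l(u)=0$, then $q_U(u)=0$. Otherwise $q_{G|u}\propto l\nu_u$, so the conditional divergence is $r$. Finally, the likelihood ratio of $(G,U)$ is $l(G)$. The tower property gives
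\[
D(q\|p)=\cE_q[\log(q_U/p_U)(U)+r]=D(q_U\|p_U)+r.\qedhere
\]
\end{proof}

Consider a model defined by a list of conditional budgets, in R\'enyi or $f$-divergence. Suppose finite-valued \emph{labels} $U_1,\dots,U_d$ are drawn jointly from $Z$, by the same kernel under $P$ and $Q$. Call the pair \emph{liftable} if the labels can be chosen so that the enlarged blocks $(Z_k,U_k)$ meet every budget.

\begin{lemma}[Hiding the labels]\label{lem:hide}
A total variation limit of liftable pairs satisfies condition (c) of Theorem~\ref{thm:main} for the model in question. Any pair that satisfies (c) is forced.
\end{lemma}

\begin{proof}
For the second claim, let $\varphi$ be the miscoverage indicator averaged over the external randomness, with $N\ge\max(n,m+1)$.

For the first claim, $\EE_{P,Q}\varphi$ is continuous in total variation. We may therefore assume that $(P,Q)$ is liftable, with labels in $\{0,\dots,M-1\}$. Let $e_k(z_k,u_k)\in[0,1)^{b_k}$ be $z_k$ with its first coordinate $z_{k1}$ replaced by $(z_{k1}+u_k)/M$. This map is injective.

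Fix $r$ and $J$. Cut each level-$r$ cell of block $k$ into $J$ congruent slabs, and identify each slab affinely with $[0,1)^{b_k}$. Fix keys $\xi_{k,j}\in[0,1)^{b_k}$ for $k\in[d]$ and $j\in[J]$. Given $(Z,U)$, draw $j_1,\dots,j_d$ independently and uniformly from $[J]$. Let $Z^\xi_k$ be the point in slab $j_k$ of the cell containing $Z_k$ whose relative position is
\[
e_k(Z_k,U_k)+\xi_{k,j_k}\pmod 1 .
\]
For fixed $\xi$, the map $(Z_k,U_k,j_k)\mapsto Z_k^\xi$ is injective and piecewise affine, with nonsingular pieces. The resulting laws $(P^\xi,Q^\xi)$ thus form a pair. Injective recoding of blocks does not change conditional divergences, and neither does appending independent noise with a common law. Hence $(P^\xi,Q^\xi)$ belongs to the model.

Now draw the keys independently and uniformly, and then draw $N$ observations from each of $P^\xi$ and $Q^\xi$. Except on an event of probability at most $2dN^2/J$, the $2N$ slab indices are distinct within every block. When they are distinct, no key is used twice. Conditionally on all the variables $(Z,U,j)$, the relative positions are then independent and uniform. On the exceptional event, replace the positions by fresh uniform ones. The modified sample has exactly the law $(P^r)^N\times(Q^r)^N$. Therefore
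\[
\EE_{P^r,Q^r}\varphi\le\sup_{(P',Q')\in\cM}\EE_{P',Q'}\varphi+2dN^2/J .
\]
Let $J\to\infty$, and then $r\to\infty$.
\end{proof}

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The central step concerns finite alphabets.

\textbf{Claim.} \emph{Let $G=(G_1,\dots,G_d)$ take finitely many values, with laws $q\ll p$ that satisfy~\eqref{eq:stop}. There are labels, drawn from $G$ by a common kernel, such that the blocks $(G_k,U_k)$ meet the budgets $\rho_1,\dots,\rho_d$. The last label can be taken constant.}

We use induction on $d$. For $d=1$, inequality~\eqref{eq:stop} is the budget itself.

Let $d\ge2$, and let $K$ be the conditional divergence of $G_d$ given $G_{<d}$. For each history with positive $q$-probability, apply Lemma~\ref{lem:split} to the conditional laws of $G_d$, with $r=\rho_d$. On the other histories take $U$ constant. The conditional divergence of $G_d$ given $(G_{<d},U)$ is then at most $\rho_d$.

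Consider the shorter vector $G'=(G_1,\dots,G_{d-2},(G_{d-1},U))$, with likelihood ratios $L'_k$. We have $L_k'=L_k$ for $k\le d-2$. By Lemma~\ref{lem:split} and the definition of $K$,
\begin{align*}
\cE_q[\log L'_{d-1}-R_{d-1}\mid G_{<d}]&=\log L_{d-1}-R_{d-1}+(K-\rho_d)_+,\\
\cE_q[\log L_d-R_d\mid G_{<d}]&=\log L_{d-1}-R_{d-1}+K-\rho_d .
\end{align*}
Let $\sigma$ be a stopping time for $G'$. It takes values in $[d-1]$, so it is a function of $G_{1:d-2}$. Hence
\[
\tau=\sigma+\ind\{\sigma=d-1,\ K>\rho_d\}
\]
is a stopping time for $G$. The two identities above give
\[
\cE_q[\log L'_\sigma-R_\sigma\mid G_{<d}]=\cE_q[\log L_\tau-R_\tau\mid G_{<d}].
\]
By the tower property, $G'$ satisfies~\eqref{eq:stop} with budgets $\rho_1,\dots,\rho_{d-1}$.

The induction hypothesis supplies labels $U_1,\dots,U_{d-2}$, drawn from $G'$. Together with $U_{d-1}=U$, they make the first $d-1$ blocks meet their budgets. Given $G'$, the new labels are independent of $G_d$ under both laws, so the last budget still holds. This proves the claim.

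Let (b$'$) be the statement that $(P^r,Q^r)$ satisfies~\eqref{eq:stop} for every $r$. By Lemma~\ref{lem:dual}(iii), (b) implies (b$'$).

Assume (b$'$), and let $G_k$ be the level-$r$ cell containing $Z_k$. Under either histogram, the relative positions of the blocks in their cells are independent, uniform, and independent of $G$. They affect neither likelihood ratios nor conditional divergences. Applying the claim to $G$ shows that $(P^r,Q^r)$ is liftable. Lemma~\ref{lem:hide} now gives (c), and shows that (c) implies (a).

Finally, suppose (b) fails. By Lemma~\ref{lem:dual}(i) and (ii), some multiplier meets the hypothesis of Lemma~\ref{lem:sep}. Hence (a) fails and the stated tests exist. Thus (a), (b), (b$'$) and (c) are equivalent. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

(i) A stopping time is determined by the event $B=\{\tau=2\}\in\sigma(X)$. Conditioning on $X$ turns the left side of~\eqref{eq:stop} into $\cE_Q[\log L_X+\ind_B(K_{Y|X}-\rho_2)]-\rho_1$. This is largest for $B=\{K_{Y|X}>\rho_2\}$.

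(ii) Sufficiency follows from the monotonicity of $\cE_Q$. For necessity, take product laws that differ only in block $k$, with divergence $R_k$. For every stopping time,
\[
\log L_\tau-R_\tau\le\ind\{\tau\ge k\}(\log L_k-R_k).
\]
Conditioning on $\cF_{k-1}$ shows that the pair satisfies~\eqref{eq:stop}. If it is also forced by $\cM(\rho')$, then $\tau\equiv k$ gives $R_k\le R_k'$.

(iii) Apply Theorem~\ref{thm:main} with $R_\tau=\bar\rho\,\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

(i) Condition on the first fold, and apply Lemmas~\ref{lem:dual}(ii) and~\ref{lem:cal}.

(ii) Let $\ell(x,y)=\mathbb P(y\notin\widehat C(x))$, so that $\EE|\widehat C(X)|=\size(\ell)$. The function $\ell$ depends on the pair only through $(P,Q_X)$. For every $Q'$ in the definition of $\OPT$, Theorem~\ref{thm:main} gives $\EE_{Q'}\ell\le\alpha$. Hence $\size(\ell)\ge\opt(Q')$.

(iii) Write $\OPT=\OPT(P,Q_X)$. We use the minimax theorem in the following form \citep{sion}. For a bi-affine function on two convex subsets of Euclidean spaces, one of them compact, the infimum and supremum commute.

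\paragraph{Step 1: a finite problem.}
Let $\cK_r$ be the set of functions $a+\eta-c$, where the multiplier and $\eta(x)$ are of level $r$, and $c\ge\EE_Ph+\EE_{Q_X}\eta$. This set is a convex cone. Indeed, to add two multipliers, take $\mu_k=\mu_k'+\mu_k''$ and $v_k=(\mu_k'v_k'+\mu_k''v_k'')/\mu_k$, with $0/0=0$. Then $a=a'+a''$, and $h\le h'+h''$ by convexity of $\psi_k^*$.

Let $\cQ_r$ be the set of level-$r$ histograms $q$ with $\EE_q\kappa\le0$ for all $\kappa\in\cK_r$. By Lemma~\ref{lem:dual}(iii), $q\in\cQ_r$ exactly when $q_X=Q_X^r$, $q\ll P^r$, and $(P^r,q)$ satisfies~\eqref{eq:stop}. This set is compact and convex, and it contains $Q^r$. Put
\[
\OPT_r=\sup_{q\in\cQ_r}\min\{\size(\ell):\ell\text{ of level }r,\ 0\le\ell\le1,\ \EE_q\ell\le\alpha\}.
\]

\paragraph{Step 2: $\liminf_r\OPT_r\le\OPT$.}
Choose $q_r\in\cQ_r$ within $1/r$ of the supremum. Pass to a subsequence along which the probability of every dyadic cell converges. The limits define consistent histograms $\bar q_s$. Since $\cK_s\subseteq\cK_r$ for $s\le r$, we have $\bar q_s\in\cQ_s$.

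The ratios $d\bar q_s/dP^s$ form a nonnegative $P$-martingale in $s$. Taking $\tau\equiv d$ gives $\EE_P\psi_d(d\bar q_s/dP^s)\le0$. As $\psi_d$ is superlinear and bounded below, the martingale is uniformly integrable. Its limit defines a law $Q'\ll P$ whose histograms are the $\bar q_s$. Thus $Q'_X=Q_X$. By the equivalence of (b) and (b$'$), the pair $(P,Q')$ satisfies~\eqref{eq:stop}.

Fix $\epsilon\in(0,1)$. Shrink a nearly optimal function for $Q'$ by a factor close to one, and average it over fine cells. By bounded convergence, this gives a dyadic step function $\ell$ with $\EE_{Q'}\ell<\alpha$ and $\size(\ell)\le\opt(Q')+\epsilon$. Far enough along the subsequence, $\EE_{q_r}\ell\le\alpha$. Hence $\OPT_r\le\OPT+\epsilon+1/r$ there.

\paragraph{Step 3: a nearly optimal certificate.}
Fix $r$ with $\OPT_r\le\OPT+\epsilon$. Apply the minimax theorem to $\cQ_r$ and the set of $[0,1]$-valued level-$r$ functions of size at most $\OPT_r$. It yields one such function $\ell^*$ with $\EE_q\ell^*\le\alpha$ for all $q\in\cQ_r$. Put $\ell^\circ=(1-\epsilon)\ell^*$, which has size at most $\OPT+2\epsilon$.

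Apply the minimax theorem again, with $q$ now ranging over all level-$r$ histograms:
\[
\inf_{\kappa\in\cK_r}\max_q\EE_q[\ell^\circ-\kappa]=\max_{q\in\cQ_r}\EE_q\ell^\circ<\alpha .
\]
Thus $\ell^\circ\le a+\eta-c+\alpha'$ everywhere, for some element of $\cK_r$ and some $\alpha'<\alpha$. Absorb the constant $\alpha'-c$ into $\eta$. This gives a certificate with $H\le\alpha'$ and score at least $\ell^\circ$.

The level-$r$ weights $\mu$ form a rational polyhedral cone, in which rational points are dense. We may therefore make $(\mu,v)$ rational by a small perturbation, and increase $\eta$ slightly to rational values. This can be done while keeping $H<\alpha$ and $\ell\ge\ell^\circ$. The result is a certificate in the enumeration, say number $j_0$, with size at most $\OPT+2\epsilon$.

\paragraph{Step 4: selection.}
We have $J_N\to\infty$. On either fold, the variances of the estimates of $H_j$ and $\size(\ell_j)$, summed over $j\le J_N$, total at most $N^{-1/2}$. By Chebyshev's inequality and a union bound, these estimates are uniformly consistent. In particular, $j_0$ is eligible with probability tending to one.

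The selected certificate therefore has size at most $\OPT+2\epsilon+o_{\mathbb P}(1)$. It also has $\widehat H\le\alpha+o_{\mathbb P}(1)$ and $\sigma^2\le N^{-1/2}$, so $\widehat\theta\to1$ in probability. Given the data, the expected size of the output is
\[
\size(\widehat\theta\ell)\le\size(\ell)+1-\widehat\theta .
\]
All these quantities are bounded, so $\limsup\EE|\widehat C(X)|\le\OPT+2\epsilon$. Let $\epsilon\to0$, and combine with (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:f}}

Subtracting a multiple of $s-1$ from $f$, we may assume $f'(1)=0$.

(i) The pair satisfies~\eqref{eq:stop} for the KL budgets $\rho_k/c_+$. By Appendix~\ref{app:main}, each $(P^r,Q^r)$ is liftable for those budgets. The likelihood ratio of any collection of labeled blocks is a conditional expectation of $dQ^r/dP^r$, so it lies in $[e^{-\delta},e^\delta]$. Conditional likelihood ratios thus lie in $[e^{-2\delta},e^{2\delta}]$. On this interval, $f(s)\le c_+(s\log s-s+1)$. The labeled blocks therefore meet the $f$-divergence budgets, and Lemma~\ref{lem:hide} applies.

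(ii) Define
\[
\phi_\delta(l)=\int_1^l(l-t)\,\ind\{|\log t|\le\delta\}\,\frac{dt}t .
\]
This function is convex, $C^1$ and Lipschitz, and it equals $l\log l-l+1$ on $[e^{-\delta},e^\delta]$. For $l>0$ and $s\ge0$,
\begin{align*}
\phi_\delta(ls)-\phi_\delta(l)-l(s-1)\phi_\delta'(l)
&=l\int_1^s(s-t)\,\ind\{|\log(lt)|\le\delta\}\,\frac{dt}t\\
&\le l\,\phi_{2\delta}(s)\le l\,f(s)/c_- .
\end{align*}
For the first inequality, the indicator selects a set of $dt/t$-measure at most $2\delta$. Since $|s-t|$ decreases as $t$ moves from $1$ to $s$, the integral is largest when that set is adjacent to $1$. For the second inequality, $f-c_-\phi_{2\delta}$ is convex, with value and slope zero at $1$.

Let $(P',Q')\in\cM_f(\rho)$. Apply the display with $l=L'_{k-1}$ and $s=L'_k/L'_{k-1}$. It shows that $c_-\phi_\delta(L'_k)-R_kL'_k$ is a $P'$-supermartingale starting at zero. Hence $c_-\EE_{P'}\phi_\delta(L'_\tau)\le\EE_{Q'}R_\tau$.

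Choose versions of the $L_k$ with values in $[e^{-\delta},e^\delta]$ everywhere. The tangent to $\phi_\delta$ at $L_\tau$ gives $\phi_\delta(L'_\tau)\ge L'_\tau\log L_\tau-L_\tau+1$. Consequently,
\[
\EE_{Q'}[c_-\log L_\tau-R_\tau]\le\EE_{P'}[c_-(L_\tau-1)]\qquad\text{for all }(P',Q')\in\cM_f(\rho).
\]
Both integrands are bounded. By Lemma~\ref{lem:sep}, a forced pair satisfies the same inequality. At $(P,Q)$, the right side is zero. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

The three conditions are~\eqref{eq:stop} for the chain $(X,Y)$, the chain $(Y,X)$, and the single block $Z$. Lemmas~\ref{lem:dual} and~\ref{lem:sep} do not depend on which block is the response, so they give necessity.

Conversely, by Lemma~\ref{lem:dual}(iii), each histogram pair inherits the three conditions. Apply the claim in Appendix~\ref{app:main} in each order. The first order gives a label $U_X$ attached to $X$, and the second gives a label $U_Y$ attached to $Y$. Draw the two labels independently given $Z$.

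Given $(X,Y,U_X)$, the label $U_Y$ has the same law under the source and the target. Hence the conditional divergence of $(Y,U_Y)$ given $(X,U_X)$ equals that of $Y$ given $(X,U_X)$. The two budgets of the first chain therefore still hold, and by symmetry so do those of the second. The joint divergence is unchanged. Each histogram pair is thus liftable, and Lemma~\ref{lem:hide} applies. \qed

\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}

(i) For a pair in the model, the tower property gives $D(Q_{S_j}\|P_{S_j})\le D(Q_{B_j}\|P_{B_j})+\rho_j$. Discarding coordinates cannot increase the divergence. Following a cheapest decomposition gives $D(Q\|P)\le\rho^\star$. Lemma~\ref{lem:dual} with one block, together with Lemma~\ref{lem:sep}, extends this bound to forced pairs.

(ii) Replace $L$ by its conditional expectation given a finite-valued function $G$ of $L$. This preserves pivotality, does not increase the divergence, and approximates $L$ arbitrarily well in $L^1(P)$. By Lemma~\ref{lem:hide}, it suffices to prove liftability when $L$ is a function of a finite-valued pivotal statistic $G$. Put $D_0=D(Q\|P)<\infty$. We may assume $D_0>0$.

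\paragraph{Step 1: a scale of signals.}
Let $0=t_0<\dots<t_I=D_0$ be the distinct values of $\min(\Delta(S),D_0)$ for $S\subseteq[d]$. Define $i(S)$ by $t_{i(S)}=\min(\Delta(S),D_0)$. The function $\Delta$ is monotone, and $\Delta(S_j)\le\Delta(B_j)+\rho_j$. Therefore $i(\cdot)$ is monotone, $i([d])=I$, and
\begin{equation}\label{eq:levels}
0\le t_{i(S_j)}-t_{i(B_j)}\le\rho_j .
\end{equation}

Put $V_I=G$. For $i=I,\dots,2$, draw $V_{i-1}$ from $V_i$ by Lemma~\ref{lem:split}, with $r=t_i-t_{i-1}$. Let $V_0$ be constant. By induction, $V_i$ has divergence $t_i$, and its conditional divergence given $V_{i-1}$ is $t_i-t_{i-1}$, $Q$-almost surely.

The sequence $V=(V_0,\dots,V_I)$ is a Markov chain under both laws, with the same backward kernels. Hence the likelihood ratio $\Lambda_i$ of $V_i$ is also that of $W_i=(V_0,\dots,V_i)$. By the tower property,
\begin{equation}\label{eq:scale}
\cE_Q[\log(\Lambda_{i'}/\Lambda_i)\mid W_i]=t_{i'}-t_i\qquad(i\le i').
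\end{equation}

\paragraph{Step 2: sharing the signals.}
We use additive secret sharing \citep{benaloh}. For each nonempty $S\subseteq[d]$, encode $W_{i(S)}$ in a finite cyclic group. Split it into shares $(U_{k,S})_{k\in S}$ that are uniformly distributed subject to having this sum. Do this independently for different $S$, and let $U_k=(U_{k,S})_{S\ni k}$.

For $T\subseteq[d]$, the labels $U_T$ determine $W_{i(T)}$. Moreover, their conditional law given $(Z,V)$ depends only on $W_{i(T)}$. Indeed, if $S\subseteq T$, then $W_{i(S)}$ is a function of $W_{i(T)}$. If $S\not\subseteq T$, then the shares held by $T$ are independent and uniform.

\paragraph{Step 3: checking the budgets.}
Let $T\ne[d]$ be one of the sets $B_j$ or $S_j$. By pivotality, $V$ is independent of $Z_T$ under $P$. The same holds under $Q$, because $L=\Lambda_I$ is a function of $V$. By Step~2, under either law, the conditional law of $V$ given $(Z_T,U_T)$ is therefore its conditional law given $W_{i(T)}$.

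In particular, the likelihood ratio of $(Z_T,U_T)$ is $\Lambda_{i(T)}$. This last statement also holds for $T=[d]$. Since $B_j\ne[d]$, the conditional divergence in statement $j$ is
\[
\cE_Q\big[\log(\Lambda_{i(S_j)}/\Lambda_{i(B_j)})\mid Z_{B_j},U_{B_j}\big]=t_{i(S_j)}-t_{i(B_j)}\le\rho_j,
\]
by~\eqref{eq:scale} and~\eqref{eq:levels}. Hence the pair is liftable.

(iii) Sufficiency is the argument of \citet{cauchois}. The coverage probability under $P^{n+1}$ is at least $\beta$, and $D(P^n\times Q\|P^{n+1})\le\rho^\star$ by (i). Data processing, together with the fact that $g_r(\beta)$ is nondecreasing in $\beta$, gives coverage at least $g_{\rho^\star}(\beta)$.

For necessity, let $P$ be the law in the statement, and let $F$ be the distribution function of the score $s(Z)$ under $P$. Put $z=g_{\rho^\star}(\beta)$. Let $L=z/\beta$ on $\{F(s(Z))\le\beta\}$, and $L=(1-z)/(1-\beta)$ elsewhere. By (ii), this pair is forced. The conformal threshold $\widehat q$ satisfies $F(\widehat q)\to\beta$ in probability, so the target coverage tends to $z$. Validity at all calibration sizes thus requires $z\ge1-\alpha$. \qed

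\paragraph{The example in Remark~\ref{rem:three}.}
Let $\gamma=1$ and $c>0$. Impose the budgets $(c,0,c)$ on both orders $(Z_1,Z_2,Z_3)$ and $(Z_1,Z_3,Z_2)$. Let $P$ be uniform, and let $Q=P_1\times Q_2\times Q_3$, where $Q_2$ and $Q_3$ each have bounded log-density and KL divergence $c$ from the uniform law. In either order,
\[
\EE_Q\log L_\tau=c\,Q(\tau\ge2)+c\,Q(\tau=3)\le\EE_QR_\tau .
\]
Each chain therefore forces the pair.

Now let $(P',Q')$ meet both sets of budgets. The law $Q'_1\times P'_{23|1}$ has the same $Z_2$ and $Z_3$ marginals as $Q'$, and its KL divergence from $P'$ is at most $c$. The function $a=\log L+1-c$ is additive in $z_2$ and $z_3$. Lemma~\ref{lem:dual} with one block therefore gives $\EE_{Q'}a\le\EE_{P'}e^{a+c-1}$. At $(P,Q)$, the two sides equal $1+c$ and $1$. By Lemma~\ref{lem:sep}, the combined model does not force $(P,Q)$.

\end{document}
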